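# Exact Separable Non-negative Matrix Factorization with Well-Spread Factors under Adversarial Entry Corruptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nagpal, Sharma, Garg and Kumar proved that an $L_1$ linear program factors a separable non-negative matrix exactly when the input is noiseless. We extend exact recovery to inputs in which an adversary overwrites up to $s$ entries of every column and up to $t$ entries of every row with arbitrary values. Our algorithm is deterministic and runs in polynomial time on rational data of known precision. It requires that no vector in the column space concentrates on $s$ coordinates, and that a semidefinite program certifies the analogous property of the row space.

For an $m\times n$ matrix with $r$ uniformly random basis columns and flat Dirichlet weights, both conditions hold with high probability for a small constant fraction of corruptions, independent of $r$, provided $m\gtrsim r$ and $n\gtrsim r^2\log^3 n$. The best earlier guarantees known to us come from robust PCA and allow a fraction $O(1/r)$.

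## KEYWORDS

Non-negative matrix factorization, separability, gross errors, robust PCA

## 1 INTRODUCTION

Non-negative matrix factorization (NMF) expresses a data matrix $X\in\mathbb R_+^{m\times n}$ as a product $WH$ with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. The general problem is NP-hard [2]. It becomes tractable when $X$ is *separable*, meaning that the columns of $W$ occur among the columns of $X$ [3]. These columns are called anchors. They model pure pixels in hyperspectral images and topic-specific words in text.

Nagpal et al. [1] proposed to find the anchors by minimizing an entrywise $L_1$ error. Their main theorem gives exact recovery for noiseless input. The classical reason for using an $L_1$ loss is that some entries may be grossly wrong, so it is natural to ask how many wrong entries exact recovery can survive.

One can first repair the matrix by robust principal component analysis (PCA) and then factor it. For adversarially placed errors, the guarantees known to us allow a fraction $O(1/(\mu\rho))$ of each row and column to be corrupted, where $\rho$ is the rank and $\mu\ge1$ is the incoherence [11–14]. This fraction tends to zero as the rank grows, however well spread the factors are.

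In this paper we remove this dependence on the rank for well-spread factors.

- **Exact recovery.** Theorem 3.1 recovers a rational separable matrix and its anchors under two spread conditions, even if every anchor is corrupted. The recovered matrix is also stable under additional dense noise.
- **Weaker conditions.** Theorem 3.2 shows that the conditions hold throughout the incoherent regime above, up to an absolute constant. It also replaces $\mu\rho$ by a fourth-moment parameter that is never larger.
- **A constant fraction.** Theorem 4.1 verifies the conditions at a constant corruption rate for uniform bases and flat Dirichlet weights, when $m\gtrsim r$ and $n\gtrsim r^2\log^3n$. In contrast, principal component pursuit can be made to fail on every matrix of rank $\rho$ once the rate exceeds $1/\sqrt\rho$ (Proposition 4.2).

The repair stage does not use separability, so it is also a result on robust PCA. Our results are theoretical: the constants are small and the semidefinite programs are large.

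Section 2 sets up the problem and reviews earlier algorithms. Section 3 presents the algorithm and its analysis. Section 4 treats synthetic data, and Section 5 lists open questions.

## 2 SEPARABLE NON-NEGATIVE MATRIX FACTORIZATION

A matrix $X$ is *$r$-separable* if
$$X=WH,\qquad H=[I_r,\,H']\,\Pi,$$
with $W,H'\ge0$ and $\Pi$ a permutation matrix.

We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_{1,1}$ for the sum of absolute entries. For a set $\Gamma$ of positions, $A_\Gamma$ agrees with $A$ on $\Gamma$ and is zero elsewhere. The orthogonal projectors onto the column space and the row space of $X$ are $P_{\rm col}$ and $P_{\rm row}$. The incoherence $\mu$ of a matrix of rank $\rho$ is given by
$$\mu\rho=\max\Big\{m\max_iP_{\rm col}(i,i),\ n\max_jP_{\rm row}(j,j)\Big\}.$$

Fix integers $1\le s\le m$ and $2\le t\le n$. A row budget of one can be rounded up to two. Call a set of positions *admissible* if it has at most $s$ positions in each column and at most $t$ in each row.

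**Separable NMF with corrupted entries:** We are given $s$, $t$ and
$$\tilde X=X+S+N,$$
where the support $\Omega$ of $S$ is admissible and $N$ is dense noise. The set $\Omega$ and the values of $S$ are unknown, and may be chosen with full knowledge of $X$. When $N=0$, the goal is to recover $X$ and its anchors exactly.

Some condition on both spaces is unavoidable. Suppose that $W$ has positive entries and some column of $H'$ is positive. If the column space contains a nonzero vector with at most $s$ nonzero entries, add a small multiple of it to the corresponding column of $X$. If the row space contains one with at most $t$ nonzero entries, add a small multiple of it to a row. Either change is an admissible corruption that produces another separable matrix.

### 2.1 Algorithms for Near-Separable NMF and Robust PCA

**$L_1$ self-dictionary LP:** The method of [1] solves
$$\min_{C\ge0,\ a\ge0}\ \|X-XC\|_{1,1}\quad\text{subject to}\quad c_{ij}\le a_i,\quad \sum_i a_i\le r, \tag{1}$$
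and selects the $r$ rows of $C$ with the largest sums. Suppose that $X$ is $r$-separable but not $(r-1)$-separable, and that its columns are distinct and sum to one. Then the selected indices are the anchors [1, Theorem 3.1]. The matrix $H$ is determined as well when $W$ has full column rank.

**Bounded-noise methods:** AGKM [3], Hottopixx and its refinements [4–7], and SPA [8] have guarantees when the noise in each column has small norm. Gillis and Luce [6] also allow entire outlying columns, under additional geometric conditions. These methods return columns of the input, so errors in the anchors remain in the output.

**Other $L_1$ methods:** Kumar and Sindhwani [9] developed a greedy conical hull algorithm for sparse noise. We know of no exact recovery theorem for it under adversarial corruption.

**Robust PCA:** Principal component pursuit tolerates a constant fraction of errors in suitably incoherent matrices when the error positions are uniformly random [10]. For arbitrary positions, deterministic guarantees begin with [11]. The rate $1/(\mu\rho)$ is attained by convex optimization [12] and by alternating projections [13]. These results, followed by (1), are the closest earlier work.

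**Ideas used here:** Alternating between a fit and the removal of large residuals follows [13, 14]. Conditions that bound the energy on small sets of coordinates appear in robust regression [15] and matrix completion [16]. Semidefinite certificates of fourth-moment bounds come from [17], spectral versions from [18], and their use in robust estimation from [19]. Relaxations of sparse eigenvalues with indicator variables appear in [20]. Our contribution is to replace the low-rank projection by a convex self-dictionary fit with a spread constraint, and to show that the resulting iteration contracts at a rate independent of the rank.

## 3 SEPARABLE NMF USING A SPREAD SELF-DICTIONARY

Like (1), we approximate a matrix $M$ by $MC$. We constrain $C$ so that any $t$ of its columns have small spectral norm. This prevents the fit from reproducing sparse errors. To impose the constraint in polynomial time we use a relaxation.

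Let $Z$ be a symmetric matrix with rows and columns indexed by pairs in $[n]\times[n]$, and write its entries as $Z[ja,kb]$. Define the $n\times n$ matrices
$$Q(Z)_{ab}=Z[aa,bb],\qquad (Z^j)_{ab}=Z[ja,jb].$$
Let $\mathcal Z_t$ be the set of all $Z\succeq0$ such that
$$Z[ja,kb]=Z[jb,ka]\quad\text{for all }j,k,a,b, \tag{2a}$$
$$Z[ja,jb]=Z[aa,jb]\quad\text{for all }j,a,b, \tag{2b}$$
$$\operatorname{tr}Q(Z)=1, \tag{2c}$$
$$\textstyle\sum_jZ^j\preceq t\,Q(Z). \tag{2d}$$
This set is convex, and it is compact because $\operatorname{tr}Z\le t$. For a matrix $G$ with $n$ columns, put
$$\|G\|_{(t)}=\max_{Z\in\mathcal Z_t}\ \operatorname{tr}\big(G\,Q(Z)\,G^T\big)^{1/2}.$$

The intended points of $\mathcal Z_t$ are
$$Z[ja,kb]=d_jx_a\,d_kx_b, \tag{3}$$
where $d$ is the indicator of a set $T$ with $|T|\le t$ and $x$ is a unit vector supported on $T$. They satisfy (2a)–(2d), with $Q(Z)=xx^T$. In general $Q(Z)$ is positive semidefinite with trace one. Hence $\|\cdot\|_{(t)}$ is a norm, and
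$$\max_{|T|\le t}\|G(:,T)\|_2\le\|G\|_{(t)}\le\|G\|_2,\qquad \|G\|_F\le\sqrt n\,\|G\|_{(t)}. \tag{4}$$

The convex program that we use is
$$\min_{C\in\mathbb R^{n\times n}}\ \|M-MC\|_F\quad\text{subject to}\quad\|C\|_{(t)}\le\tfrac1{10}. \tag{5}$$

**Algorithm 1: Separable NMF with corrupted entries**

*Input:* $\tilde X$, the budgets $s,t$, and an accuracy $\delta\in(0,1)$. The factoring stage also takes $r$ and a denominator bound $B$.

*Repair stage.*

1. Set $M_0=0$. Let $k_*\ge 0$ be the least integer with $4(3/4)^{k_*}\|\tilde X\|_F\le\delta$.
2. For $k=0,\dots,k_*-1$:
   - (a) Find $C_k$ that is feasible for (5) with $M=M_k$ and has value within $\delta/2$ of the optimum. Put $Y_k=M_kC_k$.
   - (b) Find an admissible set $\Gamma_k$ that maximizes $\|(\tilde X-Y_k)_{\Gamma_k}\|_F$.
   - (c) Let $M_{k+1}$ equal $Y_k$ on $\Gamma_k$ and $\tilde X$ elsewhere.

*Factoring stage.*

3. Round each entry of $M_{k_*}$ to the nearest fraction with denominator at most $B$, obtaining $\hat X$.
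4. Discard zero columns, normalize the others, and remove duplicates. Apply (1) to obtain an index set $K$.
5. Find $\hat H\ge0$ with $\hat X=\hat X(:,K)\hat H$.

When no entry is corrupted, Steps 1–3 are omitted and the method is that of [1].

### 3.1 Correctness for a Corrupted Separable Matrix

**THEOREM 3.1.** *Let $\tilde X=X+S+N$ be a rational matrix, where $S$ has admissible support. Assume:*

- **(C1)** *$\|y_T\|_2\le\frac1{10}\|y\|_2$ for every $y$ in the column space of $X$ and every set $T$ of at most $s$ rows;*
- **(C2)** *$\|P_{\rm row}\|_{(t)}\le\frac1{10}$.*

*Then the following hold.*

*(a) The repair stage runs in deterministic time polynomial in the encoding length of $\tilde X$ and in $\log(1/\delta)$. Its output satisfies*
$$\|M_{k_*}-X\|_F\le 8\|N\|_F+\delta .$$

*(b) Suppose also that $N=0$, that $X=WH$ is $r$-separable but not $(r-1)$-separable, and that the entries of $X$ are fractions with denominators at most $B$. With $\delta=1/(3B^2)$, Algorithm 1 runs in polynomial time and returns $\hat X=X$. The matrix $\hat X(:,K)$ equals $W$ up to the order and positive scaling of its columns. If $W$ has full column rank, then $\hat H$ equals $H$ up to the corresponding order and scaling of its rows.*

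Neither the magnitude of $S$ nor the condition number of $W$ enters the error bound. Condition (C1) needs no certificate. By running the repair stage on the transpose, one may place the certified condition on the column space instead.

The proof has three parts. We first show that the error of the fit $Y_k$ is small on every admissible set. We then show that the error of $M_{k+1}$ is controlled by the error of $Y_k$ on two admissible sets. Finally we bound the running time. Write
$$D_k=M_k-X,\qquad E_k=Y_k-X,\qquad \eta=\delta/2.$$

**Claim 1:** For every admissible set $\Gamma$,
$$\|(E_k)_\Gamma\|_F\le e_k:=\tfrac3{10}\|D_k\|_F+\tfrac1{10}\eta .$$

**Proof:** By (C2), $P_{\rm row}$ is feasible for (5). Since $X(I-P_{\rm row})=0$,
$$\|M_k-Y_k\|_F\le\|M_k(I-P_{\rm row})\|_F+\eta=\|D_k(I-P_{\rm row})\|_F+\eta\le\|D_k\|_F+\eta.$$
Thus $\|E_k\|_F\le2\|D_k\|_F+\eta$.

Because $(I-P_{\rm col})X=0$, we also have $(I-P_{\rm col})E_k=(I-P_{\rm col})M_kC_k=(I-P_{\rm col})D_kC_k$. Therefore
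$$E_k=P_{\rm col}E_k+F\,C_k,\qquad\text{where } F=(I-P_{\rm col})D_k. \tag{6}$$

We bound the first term column by column. Each of its columns lies in the column space of $X$ and meets $\Gamma$ in at most $s$ positions. By (C1),
$$\|(P_{\rm col}E_k)_\Gamma\|_F\le\tfrac1{10}\|E_k\|_F .$$

We bound the second term row by row. Let $T_i$ be the set of positions of $\Gamma$ in row $i$. Since $|T_i|\le t$, (4) gives $\|F(i,:)\,C_k(:,T_i)\|_2\le\frac1{10}\|F(i,:)\|_2$. Summing the squares,
$$\|(FC_k)_\Gamma\|_F\le\tfrac1{10}\|F\|_F\le\tfrac1{10}\|D_k\|_F .$$
Adding the two bounds proves the claim. ∎

**Claim 2:** $\|D_{k+1}\|_F\le\frac34\|D_k\|_F+\frac14\eta+\sqrt2\,\|N\|_F$.

**Proof:** Write $\Gamma=\Gamma_k$, $E=E_k$ and $R=\tilde X-Y_k=S+N-E$. The set $\Omega$ is a candidate in Step 2(b), so $\|R_\Omega\|_F\le\|R_\Gamma\|_F$. Cancel the common positions. Since $S$ vanishes outside $\Omega$, we get
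$$\|R_{\Omega\setminus\Gamma}\|_F\le\|R_{\Gamma\setminus\Omega}\|_F\le e_k+\|N_{\Gamma\setminus\Omega}\|_F .$$

The matrix $D_{k+1}$ equals $E$ on $\Gamma$, equals $E+R$ on $\Omega\setminus\Gamma$, and equals $N$ elsewhere. Hence
$$D_{k+1}=E_{\Gamma\cup\Omega}+R_{\Omega\setminus\Gamma}+N_{(\Gamma\cup\Omega)^c}.$$
Claim 1, applied to $\Gamma$ and to $\Omega$, gives $\|E_{\Gamma\cup\Omega}\|_F\le\sqrt2\,e_k$. The two pieces of $N$ have disjoint supports, so their norms sum to at most $\sqrt2\|N\|_F$. Thus
$$\|D_{k+1}\|_F\le(1+\sqrt2)\,e_k+\sqrt2\,\|N\|_F .$$
The claim follows from $1+\sqrt2<5/2$. ∎

**Claim 3:** The repair stage can be carried out in polynomial time.

**Proof:** Step 2(b) is a maximum-weight bipartite $b$-matching problem with weights $(\tilde X-Y_k)_{ij}^2$, and can be solved exactly in polynomial time.

For Step 2(a) we use the following result [21, Theorem 4.3.13]. Suppose a convex body has a known inner ball, a known outer ball and a weak membership oracle, and a convex function can be evaluated to any accuracy. In oracle-polynomial time, including a polynomial dependence on $\log(1/\varepsilon)$, one can find a point within $\varepsilon$ of the body whose value exceeds by at most $\varepsilon$ the value at any point lying $\varepsilon$-deep in the body.

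*Evaluating the norm.* For each of the $n^2$ pairs $(a,j)$, take the point (3) with $x$ the $a$-th unit vector and $T=\{a,j\}$. Let $Z_0$ be their average. For any vector $v=(v_{ja})$,
$$v^TZ_0v=\frac1{n^2}\sum_a\Big(v_{aa}^2+\sum_{j\ne a}(v_{aa}+v_{ja})^2\Big)\ge\frac{\|v\|_2^2}{2n^3},$$
where we used $v_{ja}^2\le2(v_{aa}+v_{ja})^2+2v_{aa}^2$. Also $Q(Z_0)=I/n$ and $\sum_jZ_0^j=(2-1/n)I/n$. As $t\ge2$, (2d) holds with slack at least $I/n^2$.

So $\mathcal Z_t$ contains a ball of inverse-polynomial radius about $Z_0$ within the affine space (2a)–(2c). It is bounded, and membership can be tested exactly. Hence $\|C\|_{(t)}^2$, the maximum of a linear function over $\mathcal Z_t$, can be evaluated to any accuracy in polynomial time.

*Solving (5).* We now have a weak membership oracle for the feasible set of (5). By (4), this set lies between the Frobenius balls of radii $1/10$ and $\sqrt n/10$. Apply the quoted result with a small $\varepsilon$. Multiply its output by $1-20\varepsilon$ and round the entries to multiples of $2^{-p}$, where $2^{-p}\le\varepsilon/n$.

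The result is feasible, because $(1-20\varepsilon)(\frac1{10}+\varepsilon)+\varepsilon\le\frac1{10}$. If $C^*$ is optimal, then $(1-10\varepsilon)C^*$ is $\varepsilon$-deep. The objective is $\|M_k\|_F$-Lipschitz, so the total loss is $O(\varepsilon\sqrt n\,(1+\|M_k\|_F))$.

*Bit lengths.* We have $\|M_{k+1}\|_F\le\|\tilde X\|_F+\sqrt n\,\|M_k\|_F$, and $k_*$ is polynomially bounded. A single polynomially bounded $p$ therefore makes the loss at most $\eta$ in every iteration. If $q$ is a common denominator of $\tilde X$, then $q2^{pk}$ is a common denominator of $M_k$. All numbers thus have polynomial length. ∎

**Proof of Theorem 3.1:** By (C1), $\|X_\Omega\|_F\le\frac1{10}\|X\|_F$. Outside $\Omega$ we have $X=\tilde X-N$. It follows that
$$\|D_0\|_F=\|X\|_F\le2\|\tilde X\|_F+2\|N\|_F.$$
Iterating Claim 2 gives
$$\|D_{k_*}\|_F\le(3/4)^{k_*}\|D_0\|_F+\eta+4\sqrt2\,\|N\|_F\le\delta+(2+4\sqrt2)\|N\|_F .$$
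Together with Claim 3, this proves (a).

For (b), every entry of $M_{k_*}$ is within $1/(3B^2)$ of the corresponding entry of $X$. Distinct fractions with denominators at most $B$ differ by at least $1/B^2$. Step 3, implemented by continued fractions, therefore returns $X$.

The preprocessing in Step 4 preserves the cone of the columns and yields a matrix to which [1, Theorem 3.1] applies. So $K$ indexes the anchors. The linear system in Step 5 is feasible by separability, and has a unique solution when $W$ has full column rank. ∎

### 3.2 Sufficient Conditions for the Certificate

Let $G\in\mathbb R^{p\times n}$ have columns $g_1,\dots,g_n$. Let $\lambda(G)$ be the largest eigenvalue of the $n\times n$ matrix $\Phi$ with entries
$$\Phi_{jk}=(g_j^Tg_k)^2-\frac{\|g_j\|_2^2\,\|g_k\|_2^2}{p+1}.$$

**THEOREM 3.2.** *For every $G$,*
$$\|G\|_{(t)}^2\le\min\Big\{\,t\max_j\|g_j\|_2^2,\ \sqrt{2t\,\lambda(G)}\,\Big\}.$$

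To apply this to (C2), let the rows of $G$ be an orthonormal basis of the row space of $X$. Then $\|G\|_{(t)}=\|P_{\rm row}\|_{(t)}$. Write $\ell$ for the diagonal of $P_{\rm row}$ and $\circ$ for the entrywise product, and put
$$\nu=n\,\lambda_{\max}\Big(P_{\rm row}\circ P_{\rm row}-\frac{\ell\ell^T}{\rho+1}\Big).$$
By Theorem 3.2, (C2) holds under either of the conditions
$$\frac tn\le\frac1{100\,\mu\rho}\qquad\text{or}\qquad\frac tn\le\frac1{20000\,\nu}.$$
The non-negative matrix $P_{\rm row}\circ P_{\rm row}$ has row sums $\ell_j$, so $\nu\le\mu\rho$ always.

Condition (C1) holds when $s/m\le1/(100\mu\rho)$, because $y_i^2\le P_{\rm col}(i,i)\|y\|_2^2$ on the column space. Theorem 3.1 therefore contains the incoherent regime, up to the constant.

We first explain why $\lambda(G)$ is a fourth-moment parameter. Put
$$\alpha_j=\frac{\|g_j\|_2^2}{p+1},\qquad R_j=g_jg_j^T-\alpha_jI,\qquad\psi(g_j)=(\alpha_j,R_j).$$
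We give such pairs the inner product $\alpha\alpha'+\operatorname{tr}(RR')$.

**Claim 4:** $\Phi$ is the Gram matrix of the vectors $\psi(g_j)$, and
$$\lambda(G)=\lambda_{\max}\Big(\sum_j\psi(g_j)\psi(g_j)^T\Big)=\max_{A=A^T\ne0}\ \frac{\sum_j(g_j^TAg_j)^2}{\|A\|_F^2+(\operatorname{tr}A)^2}. \tag{7}$$

**Proof:** Expanding the inner product gives
$$\alpha_j\alpha_k+\operatorname{tr}(R_jR_k)=(g_j^Tg_k)^2-(p+1)\alpha_j\alpha_k=\Phi_{jk}.$$
This proves the first assertion and the first equality. Since $\operatorname{tr}R_j=\alpha_j$, every $\psi(g_j)$ lies in the subspace of pairs $(\operatorname{tr}A,A)$ with $A$ symmetric. Its inner product with such a pair is $g_j^TAg_j$, which gives the second equality. ∎

**Proof of Theorem 3.2:** Fix $Z\in\mathcal Z_t$ and write it as the Gram matrix of vectors $u_{ja}$. For $c\in[p]$ and $j\in[n]$, define
$$y_c=\sum_aG_{ca}u_{aa},\qquad y_{jc}=\sum_aG_{ca}u_{ja},\qquad q_j=\sum_cG_{cj}\,y_{jc}.$$
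We must bound $\varphi=\operatorname{tr}(GQ(Z)G^T)=\sum_c\|y_c\|^2$, and may assume $\varphi>0$. Taking linear combinations in (2a), (2b) and (2d) gives
$$\langle y_{jb},y_{kc}\rangle=\langle y_{jc},y_{kb}\rangle, \tag{8a}$$
$$\langle y_{jc},u_{jj}\rangle=\langle y_c,u_{jj}\rangle,\qquad\langle y_{jc},y_{jb}\rangle=\langle y_c,y_{jb}\rangle, \tag{8b}$$
$$\sum_{j,c}\|y_{jc}\|^2\le t\varphi. \tag{8c}$$

By (8b),
$$\varphi=\sum_{c,j}G_{cj}\langle y_c,u_{jj}\rangle=\sum_j\langle q_j,u_{jj}\rangle .$$
Since $\sum_j\|u_{jj}\|^2=1$, the Cauchy–Schwarz inequality yields
$$\varphi^2\le\sum_j\|q_j\|^2. \tag{9}$$

For the first bound, use $\|q_j\|^2\le\|g_j\|_2^2\sum_c\|y_{jc}\|^2$. With (8c) and (9), this gives $\varphi\le t\max_j\|g_j\|_2^2$.

For the second bound, put $f_c=\sum_{j,b}G_{cj}G_{bj}\,y_{jb}$. By (8b),
$$\sum_j\|q_j\|^2=\sum_c\langle y_c,f_c\rangle\le\sqrt\varphi\,\Big(\sum_c\|f_c\|^2\Big)^{1/2}. \tag{10}$$
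Let $z_{cbe}=\sum_jR_j(c,b)\,y_{je}$ for $c,b,e\in[p]$. Then
$$f_c=\sum_j\alpha_jy_{jc}+\sum_bz_{cbb}.$$
By (8a), $\langle z_{cbb},z_{cee}\rangle=\langle z_{cbe},z_{ceb}\rangle$. Therefore
$$\Big\|\sum_bz_{cbb}\Big\|^2=\sum_{b,e}\langle z_{cbe},z_{ceb}\rangle\le\sum_{b,e}\|z_{cbe}\|^2 .$$
Using Claim 4 and then (8c), we obtain
$$\begin{aligned}\sum_c\|f_c\|^2&\le2\sum_e\Big(\Big\|\sum_j\alpha_jy_{je}\Big\|^2+\sum_{c,b}\|z_{cbe}\|^2\Big)\\&=2\sum_e\sum_{j,k}\Phi_{jk}\langle y_{je},y_{ke}\rangle\ \le\ 2\lambda(G)\,t\varphi .\end{aligned}$$
Substituting into (10) and (9) gives $\varphi^2\le\varphi\sqrt{2t\lambda(G)}$, as required. ∎

## 4 GUARANTEES ON SYNTHETIC DATA

### 4.1 Uniform Bases and Dirichlet Weights

We analyze a model patterned on the uniform Dirichlet test case of [1]. The entries of $W$ are independent and uniform on $[0,1]$. Its columns may then be normalized, which changes neither the column space nor the row space of $X$. The $n-r$ columns of $H'$ are independent samples from the Dirichlet distribution with all parameters equal to $\alpha$. The flat distribution is the case $\alpha=1$.

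**THEOREM 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let*
$$r\ge2,\qquad \frac1r\le\alpha\le1,\qquad m\ge C_0r,\qquad n\ge C_0r^2\ln^3n .$$
*With probability at least $1-1/n-4e^{-c_0m}$, the matrix $W$ has full column rank, and $X=WH$ satisfies (C1) and (C2) for all*
$$s\le c_0\,m,\qquad t\le c_0\,\alpha\,n .$$

The event depends only on $X$, so it covers all admissible corruptions at once. The proof gives both conditions with strict inequality. By continuity they persist when $W$ and $H'$ are rounded to sufficiently fine rational values, and Theorem 3.1(b) then applies.

We use two standard results.

- **Sub-gaussian rows** [22, Theorem 5.39]. Let an $L\times r$ matrix have independent rows with second moment $I$ and bounded sub-gaussian norm. With probability at least $1-2e^{-c_1u^2}$, its largest singular value is at most $\sqrt L+C_1\sqrt r+u$ and its smallest is at least $\sqrt L-C_1\sqrt r-u$. The constants depend only on the sub-gaussian norm.
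- **Matrix Chernoff bounds** [23]. Let $J$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$. If $\mathbb EJ\succeq uI$, then $\Pr[\lambda_{\min}(J)\le2u/3]\le d\,e^{-u/(18b)}$. If $\mathbb EJ\preceq uI$, then $\Pr[\lambda_{\max}(J)\ge6u]\le d\,2^{-6u/b}$.

We also use an elementary observation. If a random vector has independent coordinates with a common mean and a common positive variance, then whitening it by its second moment matrix puts it in the form
$$v+F\zeta,\qquad vv^T+FF^T=I. \tag{11}$$
Here $\zeta$ consists of the standardized coordinates. In particular, $\|v\|_2\le1$ and $\|F\|_2\le1$.

**Claim 5:** With probability at least $1-4e^{-c_0m}$, $W$ has full column rank and (C1) holds strictly.

**Proof:** Whiten the rows of $W$ to obtain a matrix $\bar W$ with the same column space. In (11) the coordinates of $\zeta$ are bounded by $\sqrt3$, so the rows have bounded sub-gaussian norm.

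Apply the singular value bound with $u=\sqrt m/100$ to $\bar W$ and to each submatrix with $\lfloor c_0m\rfloor$ rows. There are at most $(e/c_0)^{c_0m}$ such submatrices. For small $c_0$ and large $C_0$, the total failure probability is at most $4e^{-c_0m}$.

Outside the failure event, the smallest singular value of $\bar W$ is at least $\sqrt m/2$, and each submatrix has norm less than $\sqrt m/20$. This proves the claim. ∎

Now let $h$ be a column of $H'$ and put $\beta=\alpha r\ge1$. Its second moment matrix is
$$\Sigma=\mathbb E\,hh^T=\frac{\alpha I+\alpha^2\mathbf 1\mathbf 1^T}{\beta(\beta+1)}\succeq\frac I{2r\beta}.$$
Put $z=\Sigma^{-1/2}h$.

**Claim 6:** For every symmetric $A$,
$$\mathbb E(z^TAz)^2\le(\operatorname{tr}A)^2+\frac{24}\alpha\|A\|_F^2 .$$

**Proof:** Let $g$ have independent Gamma$(\alpha)$ coordinates. Then $g/\|g\|_1$ has the law of $h$ and is independent of $\|g\|_1$, which is Gamma$(\beta)$. Let $w$ be the whitening of $g$. By homogeneity,
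$$\mathbb E(z^TAz)^2=\frac{\beta(\beta+1)}{(\beta+2)(\beta+3)}\,\mathbb E(w^TAw)^2\le\mathbb E(w^TAw)^2 .$$

Write $w=v+F\zeta$ as in (11), so that $\mathbb E\zeta_i^4=3+6/\alpha$. The mean of $w^TAw$ is $\operatorname{tr}A$. Its linear part $2v^TAF\zeta$ has variance at most $4\|A\|_F^2$. With $A'=F^TAF$, its quadratic part has variance
$$2\|A'\|_F^2+\frac6\alpha\sum_i(A'_{ii})^2\le\Big(2+\frac6\alpha\Big)\|A\|_F^2 .$$
The variance of the sum is at most twice the sum of these variances, which is at most $24\|A\|_F^2/\alpha$. ∎

**Claim 7:** Let $z_j$ be the whitened columns of $H'$. With probability at least $1-1/n$,
$$\sum_jz_jz_j^T\succeq\frac n4I\qquad\text{and}\qquad\lambda_{\max}\Big(\sum_j\psi(z_j)\psi(z_j)^T\Big)\le\frac{144\,n}\alpha .$$

**Proof:** Each coordinate of $h$ satisfies
$$\mathbb E\,h_i^k=\prod_{l<k}\frac{\alpha+l}{\beta+l}\le\frac{k!}{\beta^k},$$
so $\mathbb E\,e^{\beta h_i/2}\le2$. Also $\|z\|_2^2\le2r\beta\max_ih_i\le2r^2$. With $\Lambda=20r\ln n$, Markov's inequality gives
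$$\Pr\big[\|z\|_2^2>\Lambda\big]\le2rn^{-5}.$$

Replace $z_j$ by zero whenever $\|z_j\|_2^2>\Lambda$. The probability that any vector changes is at most $2n^{-3}$. The truncated vector has second moment at least $(1-4r^3n^{-5})I\succeq\frac34I$, and it still satisfies the bound of Claim 6.

Since $n-r\ge n/2$, the lower Chernoff bound applies to the first sum with $u=3n/8$ and $b=\Lambda$. For the second sum, $\|\psi(z_j)\|^2\le\Lambda^2$ after truncation, and the dimension is at most $r^2$. By (7) and Claim 6, the upper Chernoff bound applies with $u=24n/\alpha$ and $b=\Lambda^2$.

When $n\ge C_0r^2\ln^3n$ and $C_0$ is large, each bound fails with probability at most $n^{-2}$. ∎

**Proof of Theorem 4.1:** Assume the events of Claims 5 and 7. The row space of $X$ is that of $H$, and $HH^T\succeq(n/4)\Sigma$. With $G=\Sigma^{-1/2}H$,
$$P_{\rm row}=H^T(HH^T)^{-1}H\preceq\frac4n\,G^TG .$$
Hence $\|P_{\rm row}\|_{(t)}\le2\|G\|_{(t)}/\sqrt n$.

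Write $G=G_1+G_2$, where $G_1$ keeps the anchor columns and $G_2$ keeps the others. By (4),
$$\|G_1\|_{(t)}\le\|\Sigma^{-1/2}\|_2\le\sqrt2\,r.$$
By Theorem 3.2 and Claim 7, $\|G_2\|_{(t)}^4\le288\,tn/\alpha$. Therefore
$$\|P_{\rm row}\|_{(t)}\le\frac{2\sqrt2\,r}{\sqrt n}+2\Big(\frac{288\,t}{\alpha n}\Big)^{1/4}.$$
This is less than $1/10$ for large $C_0$ and small $c_0$. ∎

### 4.2 Comparison with Principal Component Pursuit

Principal component pursuit [10, 11] minimizes
$$\|L\|_*+\tau\|\tilde X-L\|_{1,1},$$
where $\|\cdot\|_*$ is the nuclear norm. The following elementary argument shows that no sharper analysis of that program could give a rank-independent corruption rate.

**PROPOSITION 4.2.** *Let $X$ have rank $\rho\ge1$, and suppose that $st>mn/\rho$. There is a matrix $S\ge0$ with admissible support such that, on input $\tilde X=X+S$, the matrix $X$ is not a minimizer for any $\tau>0$.*

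**Proof:** Let $S$ be an $s\times t$ block of ones, padded with zeros. Replacing $L=X$ by $L=X+S$ changes the objective by at most $\sqrt{st}-\tau st$. This is negative if $\tau>1/\sqrt{st}$.

Let $U$ and $V$ contain the $\rho$ left and right singular vectors of $X$. For small $\varepsilon>0$, replacing $X$ by $X-\varepsilon UV^T$ changes the objective by at most
$$-\varepsilon\rho+\tau\varepsilon\|UV^T\|_{1,1}\le-\varepsilon\rho+\tau\varepsilon\sqrt{mn\rho}.$$
This is negative if $\tau<\sqrt{\rho/(mn)}$. Since $st>mn/\rho$, every $\tau$ falls in at least one of the two ranges. ∎

Table 1 summarizes the comparison.

| Method | Fraction of each row and column corrupted adversarially |
|---|---|
| LP (1) alone [1] | guarantee for $0$ only |
| Robust PCA [12, 13], then (1) | guarantee for $O(1/(\mu r))$ |
| Principal component pursuit, any $\tau$ | can fail above $1/\sqrt r$ |
| Algorithm 1 | guarantee for an absolute constant |

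**Table 1:** Exact recovery in the model of Theorem 4.1 with $\alpha=1$, under its size conditions.

## 5 CONCLUSIONS AND FUTURE WORK

Under (C1) and (C2), the exact recovery theorem of [1] extends to rational matrices with adversarial errors in every row and column. The rank enters only through these two conditions. For uniform bases and flat Dirichlet weights of the stated sizes, a constant fraction of errors can be corrected.

Three questions remain open. First, our constants are far from optimized, and the relaxation uses a semidefinite matrix of order $n^2$, so a fast spectral version would be useful. Second, we do not know whether separability can be used during the repair stage to reduce the requirement $n\gtrsim r^2\log^3 n$. Third, without a row budget an entire row of $W$ can be erased, but the anchor indices and $H$ may still be recoverable at a constant corruption rate.

## REFERENCES

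[1] A. Nagpal, C. Sharma, R. Garg, and P. Kumar. 2019. Near-separable non-negative matrix factorization using $\mathcal L_1$-optimization. In *CoDS-COMAD*.

[2] S. Vavasis. 2009. On the complexity of nonnegative matrix factorization. *SIAM J. Optimization* 20(3).

[3] S. Arora, R. Ge, R. Kannan, and A. Moitra. 2012. Computing a nonnegative matrix factorization – provably. In *STOC*.

[4] V. Bittorf, B. Recht, C. Ré, and J. Tropp. 2012. Factoring nonnegative matrices with linear programs. In *NIPS*.

[5] N. Gillis. 2013. Robustness analysis of Hottopixx, a linear programming model for factoring nonnegative matrices. *SIAM J. Matrix Anal. Appl.* 34(3).

[6] N. Gillis and R. Luce. 2014. Robust near-separable nonnegative matrix factorization using linear optimization. *JMLR* 15.

[7] T. Mizutani. 2021. Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability. arXiv:2109.02863.

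[8] N. Gillis and S. Vavasis. 2014. Fast and robust recursive algorithms for separable nonnegative matrix factorization. *IEEE TPAMI* 36(4).

[9] A. Kumar and V. Sindhwani. 2015. Near-separable non-negative matrix factorization with $\ell_1$- and Bregman loss functions. In *SDM*.

[10] E. Candès, X. Li, Y. Ma, and J. Wright. 2011. Robust principal component analysis? *J. ACM* 58(3).

[11] V. Chandrasekaran, S. Sanghavi, P. Parrilo, and A. Willsky. 2011. Rank-sparsity incoherence for matrix decomposition. *SIAM J. Optimization* 21(2).

[12] D. Hsu, S. Kakade, and T. Zhang. 2011. Robust matrix decomposition with sparse corruptions. *IEEE Trans. Information Theory* 57(11).

[13] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. 2014. Non-convex robust PCA. In *NIPS*.

[14] X. Yi, D. Park, Y. Chen, and C. Caramanis. 2016. Fast algorithms for robust PCA via gradient descent. In *NIPS*.

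[15] K. Bhatia, P. Jain, and P. Kar. 2015. Robust regression via hard thresholding. In *NIPS*.

[16] J. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. 2023. Matrix completion in almost-verification time. In *FOCS*.

[17] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*.

[18] S. Hopkins, T. Schramm, J. Shi, and D. Steurer. 2016. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. In *STOC*.

[19] P. Kothari, J. Steinhardt, and D. Steurer. 2018. Robust moment estimation and improved clustering via sum of squares. In *STOC*.

[20] T. d'Orsi, P. Kothari, G. Novikov, and D. Steurer. 2020. Sparse PCA: algorithms, adversarial perturbations and certificates. In *FOCS*.

[21] M. Grötschel, L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

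[22] R. Vershynin. 2012. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

[23] J. Tropp. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4).
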